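\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\half}{\tfrac12}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\Step}{\mathcal{T}}

\title{Mutual Coherence and the Matrix-Vector Complexity\\ of Lasso and Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the number of products with $A$ and $A^T$ needed to solve the Lasso problem depends on the mutual coherence of $A$. Suppose that $A$ has $n$ unit-norm columns and coherence at most a known $\mu$, and that the one-norm ball has radius $\tau$. Up to logarithmic factors in $n$, and for $n\gtrsim T+\sqrt T/\mu$, the best objective error that can be guaranteed with $T$ products is $\tau^2\min\{\mu T^{-5/2},T^{-3}\}$. A deterministic quasi-Newton method attains this rate, and the lower bound applies to all randomized algorithms. Under a robust null space property with a fixed, sufficiently large constant, we also show that recovering a $k$-sparse vector to relative accuracy $1/k$ takes $1+\min\{(\mu k)^{2/5},k^{1/3}\}$ products in the worst case, again up to logarithmic factors. The upper bound for Lasso extends to Gram matrices that are entrywise close to any known matrix, which covers highly coherent random-walk matrices. These bounds count products and no other arithmetic.
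\end{abstract}

\section{Introduction}\label{Sec:Intro}

This paper concerns the cost of solving the Lasso problem \cite{Tib}
\begin{equation}\label{Eq:Lasso}
\mathop{\mathrm{minimize}}_x\quad f(x):=\half\norm{Ax-b}_2^2\quad\text{subject to}\quad\norm{x}_1\le\tau,\tag{LS$_\tau$}
\end{equation}
when $A\in\R^{m\times n}$ is available only through products with $A$ and $A^T$. We take the columns $a_i$ of $A$ to have unit norm. The mutual coherence of $A$ is then $\max_{i\ne j}\abs{\ip{a_i}{a_j}}$, and we assume that an upper bound $\mu$ on it is known.

Coherence is one of the oldest tools for deciding whether one-norm minimization recovers a $k$-sparse vector \cite{DE}. Much less is understood about its effect on the cost of the minimization. Iterative thresholding converges quickly when $\mu k$ is below a small constant \cite{Mal}, and solvers have been seen to slow down as the coherence grows \cite{Lor}. In his work on a hybrid quasi-Newton projected-gradient method, van den Berg \cite{vdB} pointed to the lack of a theory for this effect. He constructed coherent test matrices from a random walk on the sphere, and found that the benefit of quasi-Newton steps increases with their coherence. This raises two questions: what is the complexity of \eqref{Eq:Lasso} as a function of $\mu$, and can a quasi-Newton method attain it?

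We answer both up to logarithmic factors. Let $L=\log(2n)$, and let $f^*$ be the optimal value. For $T\ge5$ we give a deterministic method that uses at most $T$ products and returns a feasible $x$ with
\begin{equation}\label{Eq:Main}
f(x)-f^*\le C\tau^2\min\Big\{\frac{\mu L^{3/2}}{T^{5/2}},\ \frac{L^2}{T^3}\Big\}.
\end{equation}
When $n\ge8T+16\sqrt{LT}/\mu$, we show that no algorithm, randomized or not, improves this guarantee by more than a factor $\mathcal{O}(L^2)$. In high dimensions, and ignoring logarithms, accuracy $\epsilon$ therefore costs
\[
1+\min\big\{(\mu\tau^2/\epsilon)^{2/5},\ (\tau^2/\epsilon)^{1/3}\big\}
\]
products. Incoherence helps during roughly the first $1/\mu^2$ products, and has no worst-case value after that. The same two exponents govern the recovery of sparse vectors beyond the threshold $k\approx1/\mu$ (Theorems~\ref{Thm:Recovery} and~\ref{Thm:RecoveryLower}).

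The classical guarantee for \eqref{Eq:Lasso} is $\mathcal{O}(\tau^2L/T^2)$, obtained by Nesterov's method with the entropy \cite{Nes}. It does not depend on $\mu$, and it is optimal up to logarithms for general convex functions that are smooth in the one-norm \cite{GN}. Guzm\'an \cite{Guz} asked about the gap between $T^{-2}$ and $T^{-3}$ on the one-norm ball under Euclidean smoothness. Two more recent lines of work are closest to our upper bound.

Jiang and Mokhtari \cite{JM} combine the acceleration scheme of Monteiro and Svaiter \cite{MS} with a Hessian approximation that is learned along the way. They obtain a rate of order $\sqrt{n\log T}/T^{5/2}$ in the Euclidean setting. The exponent $5/2$ thus appears in their work, but with a factor that is polynomial in the dimension. Karmarkar, O'Carroll, and Sidford \cite{KOS1,KOS2} solve matrix games to accuracy $\epsilon$ with $\epsilon^{-2/3}$ products, up to logarithms. They learn the matrix in a Frobenius norm weighted by the iterates, and control the movement of the iterates by regularizing towards several earlier points. For problems with $f^*=0$ their result already gives a cubic rate, so we do not claim the exponent three as new.

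We use ideas from both sources. Our contributions are the coherence-dependent rate, the proof that it is optimal, and a simple \emph{exchange step} that keeps the total growth of the weights under control. This step gives both terms in \eqref{Eq:Main} from one analysis.

Lower bounds for quadratic problems go back to Nemirovski \cite{Nem}. For randomized algorithms and linear systems, see \cite{BHSW,DEM,Sha}. These results do not constrain the coherence. We adapt the observation of Braverman, Hazan, Simchowitz, and Woodworth \cite{BHSW} that the unexplored part of a random matrix contains a smaller copy of the same ensemble. We apply it to a pair of orthonormal systems, which makes the columns both incoherent and exactly normalized.

\subsection{Paper outline}

Section~\ref{Sec:Background} collects facts on entropic steps and secant updates. Section~\ref{Sec:Algorithm} presents and analyzes the algorithm for convex quadratics on the simplex. In Section~\ref{Sec:Lasso} we apply it to Lasso, to sparse recovery, and to the random-walk matrices of \cite{vdB}. Section~\ref{Sec:Lower} contains the lower bounds, with one proof deferred to the appendix, and Section~\ref{Sec:Conclusions} concludes.

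\subsection{Notations and definitions}

An algorithm is given $b$ and the parameters of the problem class. It chooses vectors adaptively and receives their exact products with $A$ or $A^T$. Between products it may apply any measurable, possibly randomized, computation.

The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences. Logarithms are natural, and $n\ge2$. We write $\norm{H}_{\max}=\max_{ij}\abs{H_{ij}}$. Products, exponentials, maxima, minima, and inequalities of vectors are taken elementwise, as is $[\cdot]_+=\max\{0,\cdot\}$. For a positive vector $\omega$ we define
\[
\norm{r}_\omega^2=\sum_i\omega_ir_i^2,\qquad
\norm{s}_{1/\omega}^2=\sum_is_i^2/\omega_i,\qquad
\norm{H}_\omega^2=\sum_{i,j}\omega_i\omega_jH_{ij}^2 .
\]
The unit simplex in $\R^d$ is denoted by $\Delta$, and $D(u,y)=\sum_iu_i\log(u_i/y_i)$ is the relative entropy.

\section{Background}\label{Sec:Background}

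\subsection{Entropic steps}

For $z,y\in\Delta$ with $y>0$ we have
\begin{equation}\label{Eq:Pinsker}
D(z,y)\ge\half\norm{z-y}_1^2\qquad\text{and}\qquad
D(z,y)\ge\half\sum_i\frac{(z_i-y_i)^2}{\max\{z_i,y_i\}}.
\end{equation}
The first bound is Pinsker's inequality. The second follows from Taylor's theorem applied to $t\mapsto t\log t$.

Fix such a $y$ and a radius $\beta>0$. Given $g\in\R^d$, let $z^\lambda\in\Delta$ be proportional to $y\exp(-\lambda g)$. The \emph{damping factor} is the largest $\lambda\in(0,1]$ with $D(z^\lambda,y)\le\beta$, and we write $\Step_y(g)$ for the corresponding point $z=z^\lambda$. By continuity, either $\lambda=1$ or $D(z,y)=\beta$. Substitution gives
\begin{equation}\label{Eq:ThreePoint}
\lambda\ip{g}{z-u}=D(u,y)-D(u,z)-D(z,y)\qquad\text{for all }u\in\Delta.
\end{equation}
If $D(u,y)\le\beta$, it follows that
\begin{equation}\label{Eq:Gap}
\begin{split}
\ip{g}{u-z}+D(u,y)-D(z,y)
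&=\tfrac1\lambda D(u,z)+\big(\tfrac1\lambda-1\big)\big(D(z,y)-D(u,y)\big)\\
&\ge\half\norm{u-z}_1^2 .
\end{split}
\end{equation}

\subsection{Secant updates}

Let $H$ be a symmetric approximation to a symmetric matrix $Q$. Suppose that we have measured $r=(Q-H)s$, and let $\omega>0$. We use two classical updates \cite{DS,NW}. Both leave $H$ unchanged when $r=0$, so assume that $r\ne0$.

The weighted Powell-symmetric-Broyden (PSB) update is
\begin{equation}\label{Eq:PSB}
H^+=H+r\bar s^T+\bar sr^T-(r^Ts)\bar s\bar s^T,\qquad
\bar s=\Omega^{-1}s/\norm{s}_{1/\omega}^2,\quad\Omega=\mathrm{diag}(\omega).
\end{equation}
It satisfies $Q-H^+=(I-\bar ss^T)(Q-H)(I-s\bar s^T)$. Let $E=\Omega^{1/2}(Q-H)\Omega^{1/2}$, and let $P$ be the orthogonal projector onto the span of $\Omega^{-1/2}s$. The update replaces $E$ by $(I-P)E(I-P)$, whose squared Frobenius norm is at most $\norm{E}_F^2-\norm{EP}_F^2$. Hence
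\begin{equation}\label{Eq:PSBProgress}
\norm{r}_\omega^2\le\norm{s}_{1/\omega}^2\big(\norm{Q-H}_\omega^2-\norm{Q-H^+}_\omega^2\big).
\end{equation}

When $0\preceq H\preceq Q$ we can instead use the symmetric rank-one (SR1) update
\begin{equation}\label{Eq:SR1}
H^+=H+rr^T/(r^Ts).
\end{equation}
The Cauchy--Schwarz inequality for the form $Q-H$ shows that $0\preceq H^+\preceq Q$. From $(r^Ts)^2\le\norm{r}_\omega^2\norm{s}_{1/\omega}^2$ we obtain
\begin{equation}\label{Eq:SR1Progress}
r^Ts\le\norm{s}_{1/\omega}^2\sum_i\omega_i(H^+-H)_{ii}.
\end{equation}

\section{Proposed algorithm}\label{Sec:Algorithm}

We first consider the problem
\begin{equation}\label{Eq:Simplex}
\mathop{\mathrm{minimize}}_z\quad F(z):=\half z^TQz+\ell^Tz\quad\text{subject to}\quad z\in\Delta,
\end{equation}
where $\ell\in\R^d$ is known and $Q$ is accessed through products. In this section $d\ge3$ and $L=\log d$.

\begin{assumption}\label{Ass:Main}
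The matrix $Q$ is symmetric and positive semidefinite, and one of the following holds for a known $M>0$:
\begin{itemize}
\item[\rm(P)] $\norm{Q-Q_0}_{\max}\le M$, where $Q_0$ is a known symmetric matrix;
\item[\rm(S)] $Q_{ii}\le M$ for all $i$.
\end{itemize}
\end{assumption}

We use the PSB update in case (P) and the SR1 update in case (S).

\subsection{The exchange step}

If the weights $\omega$ have bounded sum, then (P) gives $\norm{Q-Q_0}_\omega=\mathcal{O}(M)$ in any dimension. By \eqref{Eq:PSBProgress}, the model can then make only a few large errors while the weights stay fixed. However, the weights must dominate the iterates for $\norm{s}_{1/\omega}$ to be small. Whenever the iterates move to new coordinates, the weights have to grow and a new part of $Q$ has to be learned.

To pay for this growth we keep a positive \emph{envelope} $w$, whose entries sum to two. Given a positive $\hat z\in\Delta$, the exchange step computes
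\begin{equation}\label{Eq:Exchange}
\kappa=\norm{[\hat z-w]_+}_1,\qquad
y^+=\frac{\min\{\hat z,w\}}{1-\kappa},\qquad
w^+=\frac{\max\{\hat z,w\}}{1+\kappa/2}.
\end{equation}
The minimum and maximum have sums $1-\kappa>0$ and $2+\kappa$. Both $y^+$ and $w^+/2$ are therefore positive vectors in $\Delta$. Moreover, $\hat z\,w=(1-\kappa)(1+\kappa/2)\,y^+w^+$, and the scalar factor is at most $e^{-\kappa/2}$. Taking logarithms gives
\begin{equation}\label{Eq:ExchangeGain}
D(u,y^+)+D(u,w^+/2)\le D(u,\hat z)+D(u,w/2)-\kappa/2\qquad\text{for all }u\in\Delta.
\end{equation}
In other words, any mass that leaves the envelope is converted into progress towards every point of the simplex, including the solution.

\subsection{The iteration}

Algorithm 1 combines the exchange step with an accelerated scheme of Monteiro--Svaiter type \cite{MS}. Steps that would move too far are damped, in the manner of \cite{CHJJS}.

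\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Accelerated quasi-Newton method with exchange steps.
\smallskip\hrule\smallskip
\noindent Given the number of iterations $K$, set $\beta=6L/K$ and
\[
\eta=\frac1{32M\sqrt\beta},\quad H_0=Q_0\quad\text{in case (P)};\qquad
\eta=\frac1{8M\beta},\quad H_0=0\quad\text{in case (S)}.
\]
Set $S_0=0$, $x_0=y_0=(1/d,\ldots,1/d)$, and $w_0=2y_0$. For $t=1,\ldots,K$:
\begin{enumerate}
\item \emph{Model.} Let $a>0$ solve $a^2=\eta(S_{t-1}+a)$, and set
\[
p=\frac{S_{t-1}x_{t-1}+ay_{t-1}}{S_{t-1}+a},\qquad
q(z)=a\ip{\nabla F(p)}{z}+\tfrac\eta2(z-y_{t-1})^TH_{t-1}(z-y_{t-1}).
\]
\item \emph{Step.} Find $g$ such that $z_t=\Step_{y_{t-1}}(g)$ satisfies $\norm{g-\nabla q(z_t)}_\infty\le1/(4K)$. Let $\lambda_t$ be the damping factor.
\item \emph{Average.} Set $S_t=S_{t-1}+\lambda_ta$ and $x_t=(S_{t-1}x_{t-1}+\lambda_taz_t)/S_t$.
\item \emph{Correct.} Set $s_t=z_t-y_{t-1}$ and $r_t=(Q-H_{t-1})s_t$. Set $v_t=\lambda_t\eta r_t$ in case (P) and $v_t=0$ in case (S). Let $\hat z_t\in\Delta$ be proportional to $z_t\exp(-v_t)$.
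\item \emph{Update.} Set $\omega_t=\max\{w_{t-1},y_{t-1},\hat z_t\}$. In case (P), obtain $H_t$ by applying \eqref{Eq:PSB} with weights $\omega_t$ and then clipping each entry to within $M$ of the corresponding entry of $Q_0$. In case (S), obtain $H_t$ from \eqref{Eq:SR1}.
\item \emph{Exchange.} Obtain $\kappa_t$, $y_t$, and $w_t$ by applying \eqref{Eq:Exchange} to $\hat z_t$ and $w_{t-1}$.
\end{enumerate}
Return $x_K$.
\smallskip\hrule\medskip

Iteration $t$ needs only the two products $Qy_{t-1}$ and $Qz_t$, because $Qp$, $Qs_t$, and $Qx_t$ follow by linearity. Step 2 involves no products with $Q$. The model $q$ need not be convex in case (P), but the step can still be computed by a damped fixed-point iteration.

\begin{lemma}\label{Lem:Inner}
Let $\Gamma=\max\{1,\eta\norm{H_{t-1}}_{\max}\}$. A vector $g$ as in Step 2 can be found with $\mathcal{O}(\Gamma^4K^2)$ evaluations of $\nabla q$ and $\Step_{y_{t-1}}$.
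\end{lemma}

\begin{proof}
Write $y=y_{t-1}$ and $\phi=q+D(\cdot,y)$, and let $\mathcal{B}$ be the convex set $\{u\in\Delta\mid D(u,y)\le\beta\}$. Starting from $u^0=\Step_y(\nabla q(y))$, iterate
\[
\zeta^j=\Step_y(\nabla q(u^j)),\qquad u^{j+1}=u^j+(\zeta^j-u^j)/(2\Gamma).
\]
All these points lie in $\mathcal{B}$. By \eqref{Eq:Gap} and the convexity of $D(\cdot,y)$,
\[
\phi(u^{j+1})-\phi(u^j)\le\Big(-\frac1{4\Gamma}+\frac{\Gamma}{2}\cdot\frac1{4\Gamma^2}\Big)\norm{\zeta^j-u^j}_1^2=-\frac{\norm{\zeta^j-u^j}_1^2}{8\Gamma}.
\]
The quadratic term of $q$ is at most $2\Gamma$ in absolute value on $\Delta$, and $u^0$ minimizes the rest of $\phi$ over $\mathcal{B}$. Hence $\phi(u^0)-\min_{\mathcal{B}}\phi\le4\Gamma$, and some $j\le512\Gamma^4K^2$ satisfies $\norm{\zeta^j-u^j}_1\le1/(4K\Gamma)$. Take $g=\nabla q(u^j)$.
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{Thm:Simplex}
Under Assumption~\ref{Ass:Main}, Algorithm 1 returns a point $x_K\in\Delta$ with
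\[
F(x_K)-\min_\Delta F\le
\begin{cases}
3800\,ML^{3/2}/K^{5/2}&\text{in case \rm(P)},\\
2304\,ML^2/K^3&\text{in case \rm(S)}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $u$ solve \eqref{Eq:Simplex}, and define
\[
G_t=S_t\big(F(x_t)-F(u)\big),\qquad\Psi_t=D(u,y_t)+D(u,w_t/2).
\]
Both quantities are nonnegative, with $G_0=0$ and $\Psi_0\le2L$. In case (P), clipping ensures that $\norm{Q-H_{t-1}}_{\max}\le2M$. By \eqref{Eq:Pinsker} this gives
\begin{equation}\label{Eq:SmallV}
\norm{v_t}_\infty\le2\eta M\norm{s_t}_1\le2\eta M\sqrt{2\beta}<\tfrac13 .
\end{equation}

Fix an iteration $t$, abbreviate $S=S_{t-1}$, and set
\[
\tilde x=\frac{Sx_{t-1}+az_t}{S+a}=p+\frac{a}{S+a}s_t .
\]
We have $S_tx_t=(1-\lambda_t)Sx_{t-1}+\lambda_t(S+a)\tilde x$, and the two coefficients sum to $S_t$. Convexity of $F$ therefore gives
\begin{equation}\label{Eq:Increment}
G_t-G_{t-1}\le\lambda_t\big[(S+a)F(\tilde x)-SF(x_{t-1})-aF(u)\big].
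\end{equation}
Any differentiable convex function $\psi$ lies above its tangent at $\tilde x$, so that
\begin{equation}\label{Eq:Tangent}
(S+a)\psi(\tilde x)-S\psi(x_{t-1})-a\psi(u)\le a\ip{\nabla\psi(\tilde x)}{z_t-u}.
\end{equation}
In addition, \eqref{Eq:ThreePoint} and the tolerance in Step 2 imply that
\begin{equation}\label{Eq:ModelStep}
\lambda_t\ip{\nabla q(z_t)}{z_t-u}\le D(u,y_{t-1})-D(u,z_t)-D(z_t,y_{t-1})+\frac1{2K}.
\end{equation}
We claim that
\begin{equation}\label{Eq:OneStep}
G_t-G_{t-1}\le D(u,y_{t-1})-D(u,\hat z_t)-D(z_t,y_{t-1})+\frac1{2K}+\xi_t,
\end{equation}
where $\xi_t=\sum_iz_{t,i}v_{t,i}^2$ in case (P), and $\xi_t=\frac\eta2r_t^Ts_t$ in case (S).

In case (P), apply \eqref{Eq:Tangent} to $\psi=F$. Since $a\nabla F(\tilde x)=\nabla q(z_t)+\eta r_t$, the right-hand side of \eqref{Eq:Increment} is at most the left-hand side of \eqref{Eq:ModelStep} plus $\ip{v_t}{z_t-u}$. With $Z=\sum_iz_{t,i}e^{-v_{t,i}}$ we have $D(u,\hat z_t)=D(u,z_t)+\ip{v_t}{u}+\log Z$. Consequently,
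\[
\ip{v_t}{z_t-u}-D(u,z_t)+D(u,\hat z_t)=\ip{v_t}{z_t}+\log Z\le\sum_iz_{t,i}\big(e^{-v_{t,i}}-1+v_{t,i}\big)\le\xi_t,
\]
where the last step uses \eqref{Eq:SmallV}. This proves \eqref{Eq:OneStep}.

In case (S), take $\psi(x)=F(x)-\half(x-p)^T(Q-H_{t-1})(x-p)$. Because $0\preceq H_{t-1}\preceq Q$, this function is convex and $\psi\le F$. It satisfies
\[
(S+a)F(\tilde x)=(S+a)\psi(\tilde x)+\xi_t\qquad\text{and}\qquad a\nabla\psi(\tilde x)=\nabla q(z_t).
\]
As $\hat z_t=z_t$ and $\lambda_t\xi_t\le\xi_t$, the claim again follows from \eqref{Eq:Increment}--\eqref{Eq:ModelStep}.

Now add \eqref{Eq:ExchangeGain} to \eqref{Eq:OneStep} and sum over $t$. With $\Lambda=\sum_{t=1}^K\kappa_t$, we find
\[
G_K+\Psi_K+\sum_tD(z_t,y_{t-1})\le2L+\half+\sum_t\xi_t-\Lambda/2 .
\]
Lemma~\ref{Lem:Learning} below shows that $\sum_t\xi_t\le(1+\Lambda)/2$. The terms in $\Lambda$ cancel, and
\[
G_K+\sum_tD(z_t,y_{t-1})\le2L+1\le3L .
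\]
Each iteration with $\lambda_t<1$ contributes $\beta=6L/K$ to the sum. At least $K/2$ iterations therefore have $\lambda_t=1$. In each of these,
\[
\sqrt{S_t}-\sqrt{S_{t-1}}\ge\frac{a}{2\sqrt{S_t}}=\frac{\sqrt\eta}2 .
\]
It follows that $S_K\ge\eta K^2/16$, and hence that $F(x_K)-F(u)\le48L/(\eta K^2)$. Substituting the two values of $\eta$ completes the proof.
\end{proof}

\begin{lemma}\label{Lem:Learning}
In both cases, $\sum_{t=1}^K\xi_t\le(1+\Lambda)/2$.
\end{lemma}

\begin{proof}
We first record two properties of the weights. We have $z_t\le2\hat z_t$, by \eqref{Eq:SmallV} in case (P) and trivially in case (S). Hence $\max\{z_t,y_{t-1}\}\le2\omega_t$, and \eqref{Eq:Pinsker} gives
\begin{equation}\label{Eq:ShortStep}
\norm{s_t}_{1/\omega_t}^2\le4D(z_t,y_{t-1})\le4\beta .
\end{equation}
Next, set $\omega_0=w_0$ and $\kappa_0=0$. The exchange step, or the initialization when $t=1$, ensures that $w_{t-1}\le\omega_{t-1}$ and $(1-\kappa_{t-1})y_{t-1}\le\omega_{t-1}$. It follows that
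\[
[\omega_t-\omega_{t-1}]_+\le\kappa_{t-1}y_{t-1}+[\hat z_t-w_{t-1}]_+ ,
\]
and therefore
\begin{equation}\label{Eq:Growth}
\sum_{t=1}^K\norm{[\omega_t-\omega_{t-1}]_+}_1\le2\Lambda,\qquad\norm{\omega_0}_1=2,\qquad\norm{\omega_t}_1\le4 .
\end{equation}

Consider case (P). For positive vectors $\omega$ and $\omega'$,
\[
\omega_i\omega_j-\omega_i'\omega_j'\le[\omega_i-\omega_i']_+\,\omega_j+\omega_i'\,[\omega_j-\omega_j']_+ .
\]
The squared entries of $Q-H_{t-1}$ are at most $4M^2$, so
\[
\norm{Q-H_{t-1}}_{\omega_t}^2-\norm{Q-H_{t-1}}_{\omega_{t-1}}^2\le32M^2\norm{[\omega_t-\omega_{t-1}]_+}_1 .
\]
We also have $\norm{Q-H_0}_{\omega_0}^2\le4M^2$. Clipping does not increase the error in any entry, so \eqref{Eq:PSBProgress} remains valid for $H_t$. Telescoping with \eqref{Eq:ShortStep} and \eqref{Eq:Growth} gives
\[
\sum_t\norm{r_t}_{\omega_t}^2\le4\beta\sum_t\big(\norm{Q-H_{t-1}}_{\omega_t}^2-\norm{Q-H_t}_{\omega_t}^2\big)\le256\beta M^2(1+\Lambda).
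\]
Since $\xi_t\le2\eta^2\norm{r_t}_{\omega_t}^2$ and $512\eta^2\beta M^2=\half$, the result follows.

In case (S) we telescope $\sum_i\omega_{t,i}(Q-H_t)_{ii}$ instead. This quantity is nonnegative and initially at most $2M$. The diagonal entries of $Q-H_t$ lie in $[0,M]$, so the changes of weights add at most $2M\Lambda$ in total. By \eqref{Eq:SR1Progress} and \eqref{Eq:ShortStep}, $\sum_tr_t^Ts_t\le8\beta M(1+\Lambda)$. Multiplication by $\eta/2$ gives the result.
\end{proof}

\section{Application to Lasso}\label{Sec:Lasso}

\subsection{Lasso and basis-pursuit denoise}

A matrix with unit-norm columns has coherence at most $\mu$ exactly when $\norm{A^TA-I}_{\max}\le\mu$. The next theorem allows any known matrix in place of the identity.

\begin{theorem}\label{Thm:Lasso}
Let $A$ have unit-norm columns, and suppose that $\norm{A^TA-\Sigma}_{\max}\le\mu$ for a known symmetric $\Sigma$ and a known $\mu>0$. For every $T\ge5$, a deterministic algorithm finds a feasible point of \eqref{Eq:Lasso} that satisfies \eqref{Eq:Main}, using at most $T$ products with $A$ or $A^T$.
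\end{theorem}

\begin{proof}
The matrix $B=\tau[I,\,-I]$ maps the simplex in $\R^{2n}$ onto the feasible set. Up to an additive constant, $f(Bz)$ has the form \eqref{Eq:Simplex} with $Q=B^TA^TAB$ and $\ell=-B^TA^Tb$. Case (P) holds with $Q_0=B^T\Sigma B$ and $M=\mu\tau^2$, and case (S) holds with $M=\tau^2$. Running $K$ iterations takes at most $4K+1$ products. Choose $K=\lfloor(T-1)/4\rfloor\ge T/8$, and use the case for which Theorem~\ref{Thm:Simplex} gives the smaller bound.
\end{proof}

The work between products is explicit. In Lemma~\ref{Lem:Inner} we have $\Gamma=\mathcal{O}(\sqrt T(1+1/\mu))$ in case (P), and $\Gamma=\mathcal{O}(T)$ in case (S). Each inner step requires a product with $H_t$ and the solution of one scalar equation for the damping factor. The product costs $\mathcal{O}(n^2)$ operations in case (P). It costs $\mathcal{O}(nT)$ in case (S), where $H_t$ has rank at most $t$.

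The basis-pursuit denoise problem asks for the least one-norm $\tau_\sigma$ of a vector with $\norm{Ax-b}_2\le\sigma$. It reduces to Lasso by root finding \cite{BF}. Given $\bar\tau\ge\tau_\sigma$, we can bisect $[0,\bar\tau]$, solve each subproblem to accuracy $\epsilon$, and accept a radius when the result satisfies $f(x)\le\sigma^2/2+\epsilon$. Every radius $\tau\ge\tau_\sigma$ is accepted. After $J+1$ solves we thus have a point with $f(x)\le\sigma^2/2+\epsilon$ and $\norm{x}_1\le\tau_\sigma+2^{-J}\bar\tau$.

\subsection{Sparse recovery}

Once $\mu k$ is large, coherence alone no longer guarantees that a $k$-sparse vector is determined by its measurements. We therefore assume the standard robust null space property \cite[Chapter 4]{FR}, in the form
\begin{equation}\label{Eq:NSP}
\norm{v_{\mathcal I}}_1\le\half\norm{v_{\mathcal I^c}}_1+\nu\sqrt k\,\norm{Av}_2\qquad\text{for all }v\in\R^n\text{ and }\abs{\mathcal I}\le2k .
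\end{equation}
It is well known that conditions of this kind give linear convergence through restarts \cite{RBA}. With Nesterov's method as the inner solver, the scheme below would need $\mathcal{O}(\nu\sqrt{kL})$ products to halve the error.

\begin{theorem}\label{Thm:Recovery}
Let $A$ be as in Theorem~\ref{Thm:Lasso} and satisfy \eqref{Eq:NSP} with known $k$ and $\nu$. Let $b=Ax^\natural$, where $x^\natural$ is $k$-sparse, and let $0<\delta\le\half$. A deterministic algorithm finds $x$ with $\norm{x-x^\natural}_1\le\delta\norm{x^\natural}_1$ using at most
\[
C\Big(1+\min\big\{(\mu\nu^2k)^{2/5}L^{3/5},\ (\nu^2k)^{1/3}L^{2/3}\big\}\Big)\log\frac{\nu\sqrt k}{\delta}
\]
products with $A$ or $A^T$.
\end{theorem}

\begin{proof}
Let $u$ have support $\mathcal I$ of size at most $2k$, let $\hat u$ be arbitrary, and put $v=\hat u-u$. The triangle inequality gives $\norm{v_{\mathcal I^c}}_1\le\norm{\hat u}_1-\norm{u}_1+\norm{v_{\mathcal I}}_1$. Together with \eqref{Eq:NSP} this yields
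\begin{equation}\label{Eq:NSPError}
\norm{\hat u-u}_1\le3\big(\norm{\hat u}_1-\norm{u}_1\big)+4\nu\sqrt k\,\norm{A(\hat u-u)}_2 .
\end{equation}

Suppose that we have a $k$-sparse $x$ and a bound $R\ge\norm{x-x^\natural}_1$. The vector $u=x^\natural-x$ is $2k$-sparse, and $Au=b-Ax$ costs one product. For $j=1,\ldots,24$, solve the Lasso problem with right-hand side $Au$ and radius $jR/24$ to accuracy $\epsilon=R^2/(2048\nu^2k)$. Let $\hat u$ be the first result whose objective value is at most $\epsilon$.

Every radius of at least $\norm{u}_1$ passes this test. Hence $\hat u$ exists and satisfies
\[
\norm{\hat u}_1\le\norm{u}_1+R/24,\qquad\norm{A(\hat u-u)}_2\le R/(32\nu\sqrt k).
\]
By \eqref{Eq:NSPError}, $\norm{x+\hat u-x^\natural}_1\le R/4$. Keeping the $k$ entries of $x+\hat u$ of largest magnitude at most doubles this error. We have thus obtained a $k$-sparse vector within $R/2$ of $x^\natural$. By Theorem~\ref{Thm:Lasso}, the cost is at most a constant times the factor in parentheses.

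We start with $x=0$ and $R=\nu\sqrt k\norm{b}_2$, stopping at once if $b=0$. This $R$ is a valid bound by \eqref{Eq:NSP}. Since the columns have unit norm, we have $R\le\nu\sqrt k\norm{x^\natural}_1$ and $\nu\sqrt k\ge1$. It therefore suffices to halve $R$ a total of $\lceil\log_2(\nu\sqrt k/\delta)\rceil$ times.
\end{proof}

\subsection{Highly coherent measurement matrices}

The test matrices in \cite{vdB} depend on a step size $\gamma\in(0,1]$. With $\rho=1-\gamma$ and a unit vector $a_1$, their columns are
\[
a_{j+1}=\rho a_j+\sqrt{1-\rho^2}\,\theta_j,
\]
where $\theta_j$, given the earlier columns, is uniform on the unit sphere of $a_j^\perp$. Their coherence is at least $1-\gamma$. Nevertheless, they admit the guarantee that Theorem~\ref{Thm:Lasso} gives for coherence of order $\sqrt{L/m}$.

\begin{corollary}\label{Cor:Walk}
Let $A$ be an $m\times n$ random-walk matrix with $m\ge2$ and known $\gamma$. With probability at least $1-1/n$, the following holds for all $b$, $\tau$, and $T\ge5$. The algorithm of Theorem~\ref{Thm:Lasso}, with $\Sigma_{ij}=\rho^{\abs{i-j}}$ and $\mu=\sqrt{6\log(n)/(m-1)}$, returns a point with
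\[
f(x)-f^*\le\frac{C\tau^2L^2}{\sqrt m\,T^{5/2}} .
\]
The constant does not depend on $\gamma$.
\end{corollary}

\begin{proof}
For $i<j$, expanding the recursion gives
\[
\ip{a_i}{a_j}-\rho^{j-i}=\sqrt{1-\rho^2}\sum_{l=i}^{j-1}\rho^{j-1-l}\ip{a_i}{\theta_l}.
\]
Given $a_1,\ldots,a_l$, the moment generating function of $\ip{a_i}{\theta_l}$ at $t$ is at most $\exp(t^2/(2(m-1)))$. The squares of the coefficients sum to at most one. The left-hand side therefore exceeds $\mu$ in absolute value with probability at most $2\exp(-(m-1)\mu^2/2)=2n^{-3}$. Take a union bound over the pairs and apply Theorem~\ref{Thm:Lasso}.
\end{proof}

\section{Lower bounds}\label{Sec:Lower}

\subsection{Problem generation}

Let $N\ge2$ be even, and let $U$ be uniformly distributed among the $2N\times N$ matrices with orthonormal columns. Denote its upper and lower $N\times N$ blocks by $U_1$ and $U_2$, and let $e_1\in\R^N$ be the first coordinate vector. The block $U_2$ is almost surely invertible. In Appendix~\ref{App:Proof} we prove the following lemma.

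\begin{lemma}\label{Lem:Hard}
There is an absolute constant $c_0>0$ such that, for all $R,\delta>0$:
\begin{itemize}
\item[\rm(a)] $\Prob(\norm{U_2^{-1}e_1}_2\ge R)\le\sqrt{N+1}/R$;
\item[\rm(b)] $\Prob(\smin(U_2)\le\delta)\le6N\delta$;
\item[\rm(c)] if an algorithm uses at most $N/2-1$ products with $U$ or $U^T$ and outputs $v$, then
\[
\Prob\big(\norm{U_2v-e_1}_2\le c_0/\sqrt N\big)\le\tfrac14 .
\]
\end{itemize}
\end{lemma}

We join $U$ with a second orthonormal system by setting
\[
A_0=\begin{bmatrix}I&U_1\\0&U_2\end{bmatrix},\qquad
b_0=\begin{bmatrix}0\\e_1\end{bmatrix},\qquad\text{so that}\qquad
A_0^TA_0=\begin{bmatrix}I&U_1\\U_1^T&I\end{bmatrix}.
\]
With $v^*=U_2^{-1}e_1$ we have $A_0^{-1}b_0=(-U_1v^*,v^*)$. Since $\norm{U_1}_2^2=1-\smin(U_2)^2$, we also have $\smin(A_0)^2=1-\norm{U_1}_2\ge\smin(U_2)^2/2$.

To lower the coherence we spread this problem over $n_0=2hN$ coordinates, where $h\ge1$ is an integer. Stack $h$ independent Haar orthogonal matrices of order $N$, independent of $U$, and divide by $\sqrt h$. Call the result $\Phi\in\R^{hN\times N}$. The matrix $W=\mathrm{diag}(\Phi,\Phi)$ has orthonormal columns, and its rows have squared norm $1/h$. We define
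\begin{equation}\label{Eq:Instance}
A=\alpha WA_0W^T+\bar\alpha(I-WW^T),\qquad b=\alpha Wb_0,\qquad x^\natural=WA_0^{-1}b_0 ,
\end{equation}
so that $Ax^\natural=b$. We take either $\alpha=\bar\alpha=1$, or positive values with $1\le\alpha^2\le h/2$ and $\bar\alpha^2=(h-\alpha^2)/(h-1)\in[\half,1]$.

\begin{lemma}\label{Lem:Instance}
The matrix $A$ in \eqref{Eq:Instance} has unit-norm columns. For every algorithm that uses at most $N/2-1$ products with $A$ or $A^T$, there is a realization of \eqref{Eq:Instance} such that:
\begin{itemize}
\item[\rm(i)] the coherence of $A$ is at most $(4\alpha^2/h)\sqrt{\log(n_0)/N}$;
\item[\rm(ii)] $\norm{x^\natural}_1\le200\sqrt{n_0N}$;
\item[\rm(iii)] $\smin(A)\ge\min\{1,\alpha/(600N)\}/\sqrt2$;
\item[\rm(iv)] with probability greater than $\half$, the output $\hat x$ satisfies both
\[
\norm{A\hat x-b}_2>\alpha c_0/\sqrt N\qquad\text{and}\qquad\norm{\hat x-x^\natural}_2>c_0/\sqrt N .
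\]
\end{itemize}
\end{lemma}

\begin{proof}
The Gram matrix is
\[
A^TA=\bar\alpha^2I+
\begin{bmatrix}(\alpha^2-\bar\alpha^2)\Phi\Phi^T&\alpha^2\Phi U_1\Phi^T\\
\alpha^2\Phi U_1^T\Phi^T&(\alpha^2-\bar\alpha^2)\Phi\Phi^T\end{bmatrix}.
\]
Its diagonal entries equal $\bar\alpha^2+(\alpha^2-\bar\alpha^2)/h=1$. An off-diagonal entry of $h\Phi\Phi^T$ is either zero or distributed as a coordinate of a uniform unit vector in $\R^N$. An entry of $h\Phi U_1\Phi^T$ is distributed as a coordinate of a uniform unit vector in $\R^{2N}$. Each exceeds $t$ in absolute value with probability at most $2e^{-Nt^2/2}$. Taking $t=4\sqrt{\log(n_0)/N}$ shows that (i) fails with probability at most $n_0^{-6}<0.01$.

By Lemma~\ref{Lem:Hard}(a), with probability at least $0.99$ we have $\norm{v^*}_2\le100\sqrt{2N}$. In that case $\norm{x^\natural}_2\le200\sqrt N$, which implies (ii). By Lemma~\ref{Lem:Hard}(b), with probability at least $0.99$ we have $\smin(U_2)\ge1/(600N)$. This implies (iii), because $\smin(A)\ge\min\{\bar\alpha,\alpha\smin(A_0)\}$.

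For (iv), condition on $W$, which determines $b$. A product with $A$ or $A^T$ can then be simulated by one product with $U$ or $U^T$. Let $v$ consist of the last $N$ entries of $W^T\hat x$. Since $W^T(A\hat x-b)=\alpha(A_0W^T\hat x-b_0)$, we have
\[
\norm{A\hat x-b}_2\ge\alpha\norm{U_2v-e_1}_2,\qquad
\norm{\hat x-x^\natural}_2\ge\norm{v-v^*}_2\ge\norm{U_2v-e_1}_2 .
\]
By Lemma~\ref{Lem:Hard}(c), the event in (iv) fails with probability at most $1/4$, taken over both the instance and the algorithm. Properties (i)--(iii) hold together with probability at least $0.97$. For some realization with these properties, the conditional probability of failure is therefore at most $0.25/0.97<\half$.
\end{proof}

For $n>n_0$ we replace $A$ by $\mathrm{diag}(A,I)$ and pad $b$ and $x^\natural$ with zeros. The lemma and its proof are unaffected.

\subsection{Lasso}

\begin{theorem}\label{Thm:LassoLower}
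Let $T\ge1$, $0<\mu\le1$, $\tau>0$, and $n\ge8T+16\sqrt{LT}/\mu$. For every randomized algorithm that uses at most $T$ products, there is an instance of \eqref{Eq:Lasso} with the following properties. The matrix $A\in\R^{n\times n}$ has unit-norm columns and coherence at most $\mu$, the optimal value is zero, and with probability greater than $\half$ the output $\hat x$ satisfies
\[
f(\hat x)\ge c\,\tau^2\min\Big\{\frac{\mu}{L^{1/2}T^{5/2}},\ \frac1{T^3}\Big\}.
\]
This holds even if $\hat x$ is allowed to be infeasible.
\end{theorem}

\begin{proof}
Take $N=2T+2\le4T$, $\alpha=\bar\alpha=1$, and $h=\lceil4\sqrt{L/N}/\mu\rceil$. Then $n_0\le2N+8\sqrt{LN}/\mu\le n$. By rescaling $b$ we may assume that $\tau=200\sqrt{n_0N}$, which does not depend on $U$. The instance in Lemma~\ref{Lem:Instance} has coherence at most $\mu$ by (i), and $x^\natural$ is feasible by (ii). By (iv), with probability greater than $\half$,
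\[
\frac{f(\hat x)}{\tau^2}\ge\frac{c_0^2}{2N}\cdot\frac1{80000\,hN^2}=\frac{c}{hN^3}.
\]
It remains to note that $h\le2\max\{1,4\sqrt{L/N}/\mu\}$.
\end{proof}

Each term of this bound is within a factor $\mathcal{O}(L^2)$ of the corresponding term in \eqref{Eq:Main}. Some condition on the dimension is unavoidable, since $n$ products determine $A$.

\subsection{Sparse recovery}

\begin{theorem}\label{Thm:RecoveryLower}
Let $2\le k\le n$, $0<\mu\le1$, and $\nu\ge1200$. Consider the $n\times n$ matrices with unit-norm columns that have coherence at most $\mu$ and satisfy \eqref{Eq:NSP}. Suppose that, for every such $A$ and every $k$-sparse $x^\natural$, an algorithm given $b=Ax^\natural$ uses at most $T$ products and attains $\norm{\hat x-x^\natural}_1\le\norm{x^\natural}_1/k$ with probability at least $\half$. Then
\[
T+1\ge c\,\min\Big\{\Big(\frac{\mu k}{\sqrt{\log k}}\Big)^{2/5},\ k^{1/3}\Big\}.
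\]
\end{theorem}

\begin{proof}
Set $N=2T+2$. If the bound fails for a sufficiently small $c$, then
\[
4N^3\le k,\qquad16N^{5/2}\sqrt{\log k}\le\mu k,\qquad200N\le c_0\sqrt k .
\]
Take $\alpha=N$ and $h=\lfloor k/(2N)\rfloor$. The first inequality gives $\alpha^2\le h/2$ and $h\ge k/(4N)$. Consider the instance in Lemma~\ref{Lem:Instance}. Since $n_0\le k$, the vector $x^\natural$ is $k$-sparse. By (i) and the second inequality, the coherence is at most $\mu$. By (iii),
\[
\norm{v_{\mathcal I}}_1\le\sqrt{2k}\,\norm{v}_2\le1200\sqrt k\,\norm{Av}_2\qquad\text{whenever }\abs{\mathcal I}\le2k,
\]
so \eqref{Eq:NSP} holds. By (ii) and the third inequality, a successful output satisfies
\[
\norm{\hat x-x^\natural}_2\le\norm{x^\natural}_1/k\le200\sqrt{N/k}\le c_0/\sqrt N .
\]
According to (iv) this has probability less than $\half$, which is a contradiction.
\end{proof}

For fixed $\nu\ge1200$ and $\delta=1/k$, this matches Theorem~\ref{Thm:Recovery} up to logarithmic factors.

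\section{Conclusions}\label{Sec:Conclusions}

For matrices with unit-norm columns and coherence at most a known $\mu$, the optimal worst-case Lasso error after $T$ products is $\tau^2\min\{\mu T^{-5/2},T^{-3}\}$. This holds up to logarithmic factors, in the range of dimensions of Theorem~\ref{Thm:LassoLower}. Both terms are attained by classical secant updates, once these are combined with acceleration and the exchange step. Corollary~\ref{Cor:Walk} shows that correlations between columns need not weaken the guarantee when they are known in advance.

Two questions remain open. The first is the exact power of $\log n$, on which our bounds for the error differ by two. The second is whether a limited-memory method can attain the same rates. We have not optimized the constants or the work between products, and we make no claim about the running time of Algorithm 1 in practice.

\appendix
\section{Proof of Lemma~\ref{Lem:Hard}}\label{App:Proof}

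We use two facts. First, a coordinate of a uniform unit vector in $\R^j$ has absolute value at most $t$ with probability at most $t\sqrt j$. Second, by Szarek \cite[Theorem 1.2]{Sza}, a $j\times j$ matrix $G$ with independent standard normal entries satisfies
\begin{equation}\label{Eq:Szarek}
\Prob\big(\smin(G)\le\epsilon/\sqrt j\big)\ge c\,\epsilon\qquad\text{for }0<\epsilon\le1 .
\end{equation}

Let $\mathcal E=\R^N\times\{0\}\subset\R^{2N}$. Then $s:=\smin(U_2)$ is the sine of the smallest principal angle between $\mathcal E$ and the range of $U$. For $j\ge1$, consider a fixed and a uniformly random $j$-dimensional subspace of $\R^{2j}$. We write $p_j(\delta)$ for the probability that the sine of their smallest principal angle is at most $\delta$. In particular, $\Prob(s\le\delta)=p_N(\delta)$.

Let $u$ be a unit left singular vector of $U_2$ for $s$, chosen uniformly among all such vectors. Multiplying $U_2$ on the left by a fixed orthogonal matrix preserves the law of $U$. Hence $u$ is uniform on the sphere and independent of $s$.

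\subsection{Size of the solution and of the smallest angle}

Almost surely, the range of $U$ meets the $(N+1)$-dimensional space $\R^N\times\mathrm{span}(e_1)$ in a line. By invariance this line is uniformly distributed in that space. It is spanned by $Uv^*=(U_1v^*,e_1)$, which has norm $\norm{v^*}_2$. Thus $1/\norm{v^*}_2$ is distributed as the absolute value of a coordinate of a uniform unit vector in $\R^{N+1}$. This proves (a).

Next, $\norm{v^*}_2\ge\abs{u_1}/s$, and $\abs{u_1}\ge1/(2\sqrt N)$ with probability at least $\half$. Independence and part (a) give
\[
\half p_N(\delta)\le\Prob\Big(\norm{v^*}_2\ge\frac1{2\delta\sqrt N}\Big)\le2\delta\sqrt{N(N+1)}\le3N\delta ,
\]
which proves (b).

We also need a bound in the other direction. Represent the random subspace of $\R^{2j}$ as the range of a Gaussian matrix with square blocks $G_1$ and $G_2$. Let $x$ be a unit right singular vector of $G_2$ for its smallest singular value. The sine of the smallest angle with $\R^j\times\{0\}$ is at most $\smin(G_2)/\norm{G_1x}_2$. The denominator has the $\chi_j$ distribution and is independent of $G_2$. By the Paley--Zygmund inequality, it is at least $\sqrt j/2$ with probability at least $3/16$. It now follows from \eqref{Eq:Szarek} that
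\begin{equation}\label{Eq:SmallBall}
p_j(\delta)\ge c\,j\delta\qquad\text{for }0<\delta\le1/j .
\end{equation}

\subsection{Conditioning on the products}

For (c) we may fix the random choices of the algorithm. We also let it request the product $Uv$ with its output $v$, so that it makes at most $N/2$ requests.

Extend $U$ to a Haar orthogonal matrix $O=[U,\,U']$ of order $2N$. Suppose that adaptively chosen products with $O$ and $O^T$ have revealed $O$ on a subspace $\mathcal K$. Conditionally on the answers, the restriction of $O$ to $\mathcal K^\perp$ is a uniformly random isometry onto $(O\mathcal K)^\perp$. This follows by induction: a uniform isometry, conditioned on the image or preimage of a fixed vector, is uniform on the orthogonal complements.

We reveal slightly more than is requested. A request for $Ux$ is answered by $O(x,0)$. A request for $U^Ty$ is answered by $O^Ty=(x,x')$, followed by $O(x,0)$. The known subspace then always has the form $\mathcal K=\mathcal V\times\mathcal V'$, and each request adds at most one dimension to each factor. At the end we reveal further products until $\dim\mathcal V=\dim\mathcal V'=N/2$. Let $\mathcal F$ denote all the revealed information.

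Given $\mathcal F$, we know the orthogonal decomposition
\[
\R^{2N}=U\mathcal V\oplus U'\mathcal V'\oplus\mathcal Z,\qquad\dim\mathcal Z=N .
\]
The range of $U$ is $U\mathcal V\oplus\mathcal L$, where $\mathcal L$ is a uniformly random $(N/2)$-dimensional subspace of $\mathcal Z$. Using only $\mathcal F$, choose an $(N/2)$-dimensional subspace $\mathcal E'$ of $\mathcal E$ that is orthogonal to $U'\mathcal V'$. Let $P$ be the orthogonal projector onto $\mathcal Z$. Every $y\in\mathcal E'$ satisfies
\[
\mathrm{dist}(y,\mathrm{range}\,U)=\mathrm{dist}(Py,\mathcal L)\qquad\text{and}\qquad\norm{Py}_2\le\norm{y}_2 .
\]
If $P$ is not injective on $\mathcal E'$, then $s=0$. Otherwise, $s$ is at most the sine of the smallest angle between $P\mathcal E'$ and $\mathcal L$, which both have dimension $N/2$ in $\mathcal Z$. In either case,
\begin{equation}\label{Eq:Posterior}
\Prob(s\le\delta\mid\mathcal F)\ge p_{N/2}(\delta).
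\end{equation}

\subsection{Bounding the residual}

For $R>0$, let $\mathcal A_R$ be the event that $\norm{U_2v-e_1}_2\le c_0/\sqrt N$ and $\norm{v}_2\le R$. This event is determined by $\mathcal F$. If it occurs and $s\le\delta$, then
\[
\abs{u_1}\le\abs{\ip{u}{U_2v-e_1}}+\abs{\ip{u}{U_2v}}\le c_0/\sqrt N+\delta R .
\]
Combining \eqref{Eq:Posterior} with the independence of $u$ and $s$, we obtain
\[
\Prob(\mathcal A_R)\,p_{N/2}(\delta)\le\Prob(\mathcal A_R,\ s\le\delta)\le\big(c_0+\delta R\sqrt N\big)\,p_N(\delta).
\]
By (b) and \eqref{Eq:SmallBall}, the ratio $p_N(\delta)/p_{N/2}(\delta)$ is at most an absolute constant $C$ for $0<\delta\le1/N$. Letting $\delta\to0$ gives $\Prob(\mathcal A_R)\le Cc_0$. Part (c) follows by letting $R\to\infty$ and choosing $c_0=1/(4C)$.\hfill$\square$

\end{document}
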